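# Parity patterns for sample-based observability of discrete-time systems with real eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider observable single-output discrete-time systems of order $n$ whose eigenvalues are real and nonzero, with no pair $\pm\lambda$. We determine exactly which patterns of even and odd sampling instants guarantee sample-based observability for all such systems, wherever instants with that pattern are placed. A pattern of length $m$ fails to give this guarantee if and only if it can be cut, between samples of equal parity, into at least $m+2-n$ pieces whose even/odd imbalances sum to at most $2n-2-m$. A second criterion allows pairs $\pm\lambda$. For uniformly random patterns, the threshold for the guarantee is asymptotically $18n/11$ samples.

## I. INTRODUCTION

When measurements are scarce or their timing cannot be controlled, it is useful to know from the sampling instants alone that the state can be reconstructed. For continuous-time systems, conditions of this kind count the samples in an interval [1], [2]. For discrete-time systems, the arithmetic of the instants matters as well.

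Krauss, Lopez and Müller [3] proved that any $2n-1$ samples suffice for an observable system of order $n$ with real nonzero eigenvalues and no pair $\pm\lambda$. Their proof finds $n$ instants of equal parity and applies Descartes' rule of signs. Hagedorn's bound of $2n-3$ zeros for nondegenerate recurrences with real roots [4] saves one sample, and this bound was recently shown to be sharp [5]. Passow [6] showed that monomials whose exponents start at zero and alternate in parity form a Chebyshev system on the real line. Hence $n$ instants of alternating parity also suffice, at least for distinct eigenvalues.

Thus, two opposite kinds of parity pattern give a guarantee. This paper asks which patterns do so in general. We give a necessary and sufficient condition that contains the sampling guarantees above and the sharpness result of [5]. It also gives new schemes. For example, $\lceil 3n/2\rceil-1$ samples suffice if the even instants precede the odd ones. We then admit pairs $\pm\lambda$ and find the threshold for random patterns. We are not aware of an earlier characterization of this kind.

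Sufficiency is proved by combining corner cutting [7] with a planar diagram argument from combinatorial group theory [8]. It is close in spirit to Orevkov's use of quasipositive braids to restrict real algebraic curves [9]. Necessity builds on the familiar device of adding terms of very different sizes, which shows that Descartes' rule is sharp [10].

Section II states the problem. Section III analyzes the patterns for which observability can be lost, Section IV derives the sampling schemes, and Section V concludes.

## II. PROBLEM FORMULATION

Consider the real single-output system

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t) \tag{1}$$

of order $n\ge2$. The input is known, and the output is measured at $m\ge1$ instants $t_1<\dots<t_m$ in $\mathbb N_0$.

**Definition 1 (Sample-based observability [3]).** System (1) is sample-based observable if the matrix with rows $CA^{t_1},\dots,CA^{t_m}$ has rank $n$.

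**Assumption 1.** The pair $(A,C)$ is observable, and the eigenvalues of $A$ are real and nonzero.

**Assumption 2.** No two eigenvalues of $A$ are of the form $\lambda,-\lambda$.

These are the hypotheses of [3, Theorem 1], where Assumption 2 is expressed as observability of $(A^2,C)$.

The *pattern* of the instants is the word $w=w_1\cdots w_m$, where $w_i=E$ if $t_i$ is even and $w_i=O$ if $t_i$ is odd.

**Definition 2 (Safe pattern).** A pattern is *$n$-safe* if every system of order $n$ satisfying Assumptions 1 and 2 is sample-based observable for every choice of instants with that pattern.

The rank condition fails exactly when $CA^t\xi$ vanishes at all $t_i$ for some $\xi\neq0$. Separating positive and negative eigenvalues gives

$$CA^t\xi=P(t)+(-1)^tQ(t). \tag{2}$$

Here $P$ and $Q$ are exponential polynomials $\sum_j F_j(t)e^{\mu_jt}$ with real polynomials $F_j$ and real exponents $\mu_j$. Their orders $\sum_j(1+\deg F_j)$ sum to at most $n$. We regard them as functions of a real variable and set

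$$U=P+Q,\qquad V=P-Q.$$

A zero of (2) at an even instant is a zero of $U$, and one at an odd instant is a zero of $V$. We will use the classical fact that a nonzero exponential polynomial of order $k$ has at most $k-1$ real zeros, counted with multiplicity [11, Part V].

## III. PATHOLOGICAL PARITY PATTERNS

### A. Critical cuts

The *excess* of a word is its number of letters $E$ minus its number of letters $O$. A *cut* divides a word into consecutive nonempty pieces, with every division placed between two equal letters. Making no division is allowed. We write $K$ for the number of pieces. The *imbalance* $I$ is the sum of the absolute values of their excesses.

**Definition 3 (Critical cut).** A cut of a word of length $m$ is *$n$-critical* if

$$K\ge m+2-n\qquad\text{and}\qquad I\le 2n-2-m. \tag{3}$$

For example, $E\,|\,EEOO\,|\,O$ has $K=3$ and $I=2$, so it is 5-critical.

**Lemma 1.** Suppose that $w$ has an $n$-critical cut.

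(a) Every nonempty subsequence of $w$ has an $n$-critical cut.

(b) There is an $n$-critical cut of $w$ in which each piece either has excess $0$ and different first and last letters, or is alternating and of odd length.

*Proof.* (a) Deleting a letter relaxes both inequalities in (3) by one. If the letter is adjacent to exactly one division, remove that division. If it is adjacent to two, its neighbors are equal and one division can be kept. In every case, $K$ falls by at most one and $I$ rises by at most one.

(b) Refine the cut as far as possible without changing $I$. Consider a piece that starts with $E$, the other case being symmetric. Its running excess cannot pass through $0$, since this would allow another division. If its total excess is $0$, it therefore ends with $O$. If its total excess is positive, the running excess cannot pass through $1$ either, so the piece is $EOE\cdots E$. ∎

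### B. Loss of observability forces a critical cut

**Lemma 2.** Let the orders of $P$ and $Q$ sum to at most $n$, and let $U,V\not\equiv0$. Suppose that $U(t_i)=0$ whenever $w_i=E$ and $V(t_i)=0$ whenever $w_i=O$. Then $w$ has an $n$-critical cut.

*Proof.* If $P\equiv0$ or $Q\equiv0$, then $m\le n-1$ and the cut with one piece is critical. Assume from now on that both are nonzero.

*Step 1: Reduction to a polynomial curve.* Apply $1+\eta\,d/dt$ to $P$ and $Q$, with $\eta>0$ small. This preserves the orders and turns each zero of even multiplicity into a sign change. Existing sign changes persist nearby. We obtain disjoint intervals $[t_i^-,t_i^+]$ around the $t_i$ at whose endpoints $U$ (if $w_i=E$) or $V$ (if $w_i=O$) has opposite signs. This property survives all the small perturbations below.

Approximating terms $t^ke^{\mu t}$ by divided differences in $\mu$, we may assume that $(P,Q)$ is a sum of at most $n$ terms $ve^{\mu t}$. The exponents are distinct and rational, and each $v\ne0$ lies on a coordinate axis of $\mathbb R^2$. After multiplication by a positive exponential and a substitution $z=e^{t/L}$, the curve $(P,Q)$ becomes $\sum_{k=0}^d v_kz^k$, with $z>0$ and $v_0,v_d\neq0$. Replace each missing coefficient by a tiny positive multiple of its predecessor.

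The vectors $v_k$ form $r\ge2$ maximal runs, each lying on one axis. If $c$ is the total number of sign reversals inside the runs, then

$$c+r\le n. \tag{4}$$

Move the vectors of each run slightly off their axis, to the side containing the last vector of the preceding run. For the first run, use the side containing the first vector of the second run.

Up to a positive factor, the curve is a Bézier curve in $z/(1+z)$ with control points $v_k/\binom dk$. Subdivide it by de Casteljau's algorithm [7] at all parameters corresponding to the $t_i^\pm$. The algorithm only inserts vertices on edges and deletes interior vertices. The final polygon has the corresponding curve points among its vertices, in order.

Every vertex that occurs is a fixed convex combination of the control points. After a generic perturbation of these points, no vertex lies on any of the four lines $P=0$, $Q=0$, $U=0$, $V=0$.

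*Step 2: Itineraries.* The four lines divide the plane into eight sectors, each bounded by an axis and a diagonal. Join the sectors of successive vertices of a polygon by a shortest sequence of adjacent sectors. Write $\mathsf x$ for each axis crossed and $\mathsf d$ for each diagonal crossed. The resulting *itinerary* is well defined up to the exchange $\mathsf{dxdx}\leftrightarrow\mathsf{xdxd}$, which accounts for opposite sectors.

Inserting a vertex on an edge preserves the itinerary up to this exchange, because a segment crosses each line at most once. Deleting a vertex changes it by exchanges and by deletions of $\mathsf{xx}$ or $\mathsf{dd}$. Indeed, a word that is not shortest either has two equal adjacent letters, or is alternating of length at least five and acquires such letters after one exchange.

In the initial polygon, each reversal inside a run contributes $\mathsf{dxd}$. The first transition between runs contributes $\mathsf d$, and each later one contributes $\mathsf d$ or $\mathsf{xd}$. Write the final itinerary as

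$$\mathsf x^{k_0}\,\mathsf d\,\mathsf x^{k_1}\,\mathsf d\cdots\mathsf d\,\mathsf x^{k_M}.$$

If $j$ deletions of $\mathsf{dd}$ have occurred, then

$$M=2c+r-1-2j. \tag{5}$$

Label each $\mathsf d$ of the final itinerary by $E$ if it crosses $U=0$ and by $O$ if it crosses $V=0$. This gives a word $w'$ of length $M$ that contains $w$ as a subsequence. Its letters $i$ and $i+1$ agree exactly when $k_i$ is even. By Lemma 1(a), it suffices to find an $n$-critical cut of $w'$.

*Step 3: Choice of the divisions.* In the group $\langle a,b\mid b^2=1\rangle$, substitute $\mathsf x=a^{-1}$ and $\mathsf d=ba$. Then

$$\mathsf{dxdx}=\mathsf{xdxd}=1,\qquad \mathsf{dxd}=a,\qquad \mathsf{xd}=a^{-1}ba.$$

After multiplication by $a$ on the left, the initial and final itineraries equal

$$W_0=a^{i_1}ba^{i_2}b\cdots ba^{i_r},\qquad W_1=a^{1-k_0}ba^{1-k_1}b\cdots ba^{1-k_M},$$

where $i_1,\dots,i_r\ge0$ and $i_1+\dots+i_r\ge c+2$. By Step 2, the word $W_1$ is obtained from $W_0$ by:

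- insertions and deletions of $aa^{-1}$, $a^{-1}a$ and $bb$;
- insertions of $aa$;
- exactly $j$ insertions of $R=a^{-1}ba^{-1}b$, which represents $\mathsf d^{-2}$.

Write the successive words on horizontal lines of a rectangle, with $W_0$ at the bottom and $W_1$ at the top. Join each surviving letter to its copy on the next line. Join the two letters in an operation of the first kind by a cup or a cap. Join the letters of each inserted $aa$ or $R$ to a vertex just below them. This produces curves without crossings. Orient the $a$-curves upward at each $a$ and downward at each $a^{-1}$.

Follow an $a$-curve from the bottom. It cannot return to the bottom, because $W_0$ contains no $a^{-1}$. It cannot end at an $aa$-vertex, where both curves are outgoing. At most $2j$ curves end at $R$-vertices. Hence at least $c+2-2j$ curves run from the bottom to a letter $a$ of $W_1$.

Their upper endpoints belong to distinct indices $i$ with $k_i=0$. Divide $w'$ after its $i$-th letter for each such $i$ with $0<i<M$. This is a cut, and (4) and (5) give

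$$K\ge c+1-2j=M+2-(c+r)\ge M+2-n.$$

*Step 4: The imbalance.* Let words act on $\mathbb Z$ by composition, with $a(\zeta)=-\zeta$ and $b(\zeta)=1-\zeta$. Then $\mathsf d$ is translation by $1$, the word $aa$ acts trivially, and every conjugate of $R^{\pm1}$ is a translation by $\pm2$.

The $a$-curves from bottom to top divide the rectangle into strips. Consider a strip with bottom word $X_0$, top word $X_1$, and $j'$ vertices of type $R$. Up to powers of $a$ at its ends, $X_1$ is either empty or of the form $\mathsf d\,\mathsf x^{k_i}\mathsf d\,\mathsf x^{k_{i+1}}\cdots\mathsf d$. The latter word maps $0$ to

$$1+(-1)^{k_i}+(-1)^{k_i+k_{i+1}}+\cdots.$$

Thus $|X_1(0)|$ is the absolute excess of the corresponding piece of $w'$.

The strip is a disk, and paths running just inside its two sides cross no curve. Sweep a path joining these sides from the bottom to the top, passing each vertex once, and read the curves that it crosses. The map represented by this word changes only at an $R$-vertex, where it is multiplied by a conjugate of $R^{\pm1}$. This is the usual van Kampen argument [8, Chapter V], and it yields

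$$|X_1(0)|\le|X_0(0)|+2j'.$$

Moreover, $|X_0(0)|$ is at most the number of letters $b$ in $X_0$. Summing over the strips gives

$$I\le r-1+2j=2(c+r)-2-M\le2n-2-M.$$

The cut is therefore $n$-critical. ∎

### C. Realization of critical cuts

The converse holds even within the class of diagonal systems.

**Lemma 3.** Let $w$ have an $n$-critical cut. Then there are instants in $\mathbb N_0$ with pattern $w$, and a real diagonal $n\times n$ matrix $A$ whose eigenvalues have distinct nonzero moduli, such that (1) with $C=(1,\dots,1)$ is not sample-based observable.

*Proof.* See Appendix A.

## IV. SAMPLING SCHEMES FOR SYSTEMS WITH REAL EIGENVALUES

### A. Systems without opposite eigenvalues

**Theorem 1.** A pattern is $n$-safe if and only if it has no $n$-critical cut.

*Proof.* If $\xi\ne0$, then $P$ and $Q$ in (2) are not both zero, by Assumption 1. They share no exponent, by Assumption 2. Hence $U,V\not\equiv0$, and Lemma 2 shows that a failure of the rank condition requires a critical cut. Lemma 3 gives the converse. ∎

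The condition can be checked in $O(m^3)$ operations by computing the least imbalance for each prefix and each number of pieces. Simpler tests use the *blocks* of $w$, which are its maximal alternating segments. Let $e$ be the number of blocks of even length.

**Corollary 1.** A pattern of length $m$ is $n$-safe if at least one of the following holds:

1. It contains $n$ equal letters.
2. It contains an alternating subsequence of length $n$.
3. It satisfies $2m-e\ge3n-3$.

*Proof.* In the first case, every cut has $I\ge2n-m$. In the second, at least $n-1$ positions admit no division, so $K\le m+1-n$.

For the third case, note that adjacent odd blocks have the same excess $\pm1$. Every piece of excess zero therefore contains an even block, and so $K\le e+I$. With (3), this would give $2m-e\le3n-4$. ∎

The first two tests are those of [3] and [6]. If all even instants precede all odd ones, then $e\le1$, and the third test shows that $\lceil3n/2\rceil-1$ samples suffice. Since $e\le m/2$ always holds, it also recovers the sufficiency of $2n-2$ samples [4].

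**Remark 1.** For $m=2n-3$, condition (3) says that $w$ consists of $n-2$ blocks of length two and one block of length one. Hence exactly $2(n-1)$ of the $2^{2n-3}$ patterns are unsafe. This refines the sharpness result of [5].

**Remark 2.** The three tests do not exhaust Theorem 1. For $n=7$, the pattern $EEEOOEEOOO$ passes none of them. It is nevertheless safe, because each of its cuts with $I\le2$ has at most three pieces.

### B. Systems with opposite eigenvalues

Without Assumption 2, there is exactly one further obstruction.

**Theorem 2.** A pattern guarantees sample-based observability for all systems of order $n$ satisfying Assumption 1, and for all instants with that pattern, if and only if it has no $n$-critical cut and contains each letter at least $\lfloor n/2\rfloor$ times.

*Proof.* For sufficiency, Lemma 2 leaves only the cases $V\equiv0$ and $U\equiv0$. If $V\equiv0$, then $P=Q\not\equiv0$ has order at most $\lfloor n/2\rfloor$. Thus $U=2P$ cannot vanish at $\lfloor n/2\rfloor$ even instants. The other case is symmetric.

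For necessity, Lemma 3 excludes critical cuts. If there are fewer than $\lfloor n/2\rfloor$ even instants, some nonzero combination $P$ of $\lfloor n/2\rfloor$ distinct exponentials vanishes at all of them. Then $(1+(-1)^t)P(t)$ vanishes at every sample. It is a nonzero output of an observable diagonal system of order $n$, after adding an unused mode if $n$ is odd. Odd instants are treated in the same way. ∎

**Remark 3.** Among any $m$ instants in a window of length $T$, at most $T-m$ consecutive pairs have equal parity. There is thus an alternating subsequence of length at least $2m-T$, and $m\ge(T+n)/2$ suffices under Assumption 1 alone.

For $T\ge2n$, [3, Remark 3] states the bound $(T+N_p)/2$, where $N_p$ counts the eigenvalues in opposite pairs. That bound does not hold in general, as Appendix B shows.

### C. Random patterns

**Theorem 3.** Let the letters of $w$ be independent and uniform on $\{E,O\}$, and let $n\to\infty$ with $m/n\to\kappa\in(0,\infty)$. The probability that $w$ is $n$-safe tends to one if $\kappa>18/11$ and to zero if $\kappa<18/11$.

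*Proof.* Apart from truncation of the last block, the block lengths are independent and geometric with mean two. Each is even with probability $1/3$. With probability tending to one, there are thus $m/6+o(m)$ even blocks and $m/3+o(m)$ odd blocks. The third test of Corollary 1 proves the first claim.

For the second claim, start from the cut into blocks, which has $K=m/2+o(m)$ and $I=m/3+o(m)$. The numbers $H$ of odd blocks between successive even blocks are independent, with $\Pr(H\ge k)=(2/3)^k$. The odd blocks on the two sides of an even block have opposite excesses. Absorbing one from each side into the piece of that even block lowers both $K$ and $I$ by two.

Use only every second even block, so that these operations do not interfere. Each such block allows $\min(H,H')$ operations, with mean $\sum_{k\ge1}(4/9)^k=4/5$. In total, $m/15+o(m)$ operations are available. Performing $\lfloor m/18\rfloor$ of them gives

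$$K=7m/18+o(m),\qquad I=2m/9+o(m).$$

If $\kappa<18/11$, both inequalities in (3) then hold for large $n$. ∎

## V. CONCLUSION

For observable single-output systems with real nonzero eigenvalues, we determined all parity patterns that guarantee sample-based observability, both with and without opposite eigenvalues. The criterion contains the known sample counts and gives smaller ones for structured and for random patterns.

The results concern exact rank and use only the pattern. A particular set of instants with an unsafe pattern may still work for every system. Characterizing such sets remains open, as does the analogous question for residues modulo $q>2$ when the eigenvalue phases are multiples of $2\pi/q$.

## APPENDIX

### A. Proof of Lemma 3

Fix a cut as in Lemma 1(b). We process its pieces from left to right, at first with real instants. We keep one free parameter per sample, so that the instants can be rounded at the end.

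**1) Stages.** A *stage* for the first $i$ letters consists of instants $t_1<\dots<t_i<\tau\le\infty$, a compact box $\Theta\subset\mathbb R^i$, and functions $P,Q$ depending on $\theta\in\Theta$. We require three properties.

- **(S1)** Each of $P,Q$ is a combination of exponentials from its own list, plus a polynomial if $\tau=\infty$. The two lists together contain $N$ exponents. These are distinct, and negative if $\tau=\infty$. Exponents and coefficients depend continuously on $\theta$.
- **(S2)** For each $k\le i$, the value $U(t_k)$ if $w_k=E$, or $V(t_k)$ if $w_k=O$, is positive on one of the two faces of $\Theta$ orthogonal to the $k$-th axis and negative on the other.
- **(S3)** The functions $U,V$ have *levels* $\alpha,\beta$ that do not depend on $\theta$. For $\tau=\infty$, the level is the degree of the polynomial part. Here level $-1$ means that this part vanishes and the most slowly decaying exponential has a nonzero coefficient. For $\tau<\infty$, level $-1-\nu$ means a zero of exact order $\nu\ge0$ at $\tau$.

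By compactness, $U$ and $V$ have fixed signs as $t\uparrow\tau$, uniformly in $\theta$. We call these their *final signs*.

A stage is *ready for $E$* if $\alpha=\beta$, if $\lim_{t\uparrow\tau}|U/V|<1$ for all $\theta$, and if $\tau=\infty$ exactly when $\alpha\ge0$. Readiness for $O$ is defined with $U$ and $V$ exchanged. In a ready stage,

$$P\sim p\,\omega,\qquad Q\sim q\,\omega,\qquad pq\ne0,$$

where $\omega=t^\alpha$ if $\tau=\infty$ and $\omega=(\tau-t)^\nu$ otherwise.

Start with $i=N=0$, $\tau=\infty$, and nonzero constants $U,V$ that are ready for $w_1$. Each piece will end in a stage ready for its last letter, which is also the first letter of the next piece. Replacing $Q$ by $-Q$ exchanges $E$ and $O$, so each operation needs to be described for only one letter.

**2) Adding one sample.** Suppose that we modify $P,Q$ continuously with a parameter $\varepsilon>0$. Suppose that the change tends to zero as $\varepsilon\to0$, uniformly for $\theta\in\Theta$ and for $t$ in compact subsets of $(-\infty,\tau)$. Suppose also that it reverses the final sign of $U$ for all small $\varepsilon$.

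Choose $\varepsilon_0$ so small that (S2) persists for $\varepsilon\le\varepsilon_0$. Next, choose $t_{i+1}>t_i$ so near $\tau$ that the old $U$, and the new $U$ at $\varepsilon_0$, have their final signs there. Finally, choose $\varepsilon_1>0$ so small that the new $U(t_{i+1})$ at $\varepsilon_1$ has the old sign. Then (S2) holds on $\Theta\times[\varepsilon_1,\varepsilon_0]$ with an additional letter $E$.

**3) The first letter of a piece.** Let the stage be ready for $E$. Then $pq<0$ and $|p|\ne|q|$. Exchanging the roles of $P$ and $Q$ if necessary, assume $|p|>|q|$. The final sign of $U$ is then that of $p$.

If $\tau=\infty$, obtain $P_\varepsilon$ from $P$ by replacing $t^\alpha$ with

$$\frac{\alpha!}{(-\varepsilon)^\alpha}\Big(e^{-\varepsilon t}-\sum_{k<\alpha}\frac{(-\varepsilon t)^k}{k!}\Big).$$

If $\tau<\infty$, set

$$P_\varepsilon(t)=\frac1\varepsilon\int_t^\tau e^{(t-s)/\varepsilon}P(s)\,ds.$$

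In both cases, $P_\varepsilon\to P$ as required in part 2. There is one new exponent, $-\varepsilon$ or $1/\varepsilon$, which differs from all old ones for small $\varepsilon$. For $\alpha\neq0$, the level falls by one, and the new leading coefficient is $\sigma p/\varepsilon+O(1)$. Here $\sigma=\alpha$ if $\tau=\infty$, and $\sigma=1/(\nu+1)$ otherwise. For $\alpha=0$, the leading term becomes $pe^{-\varepsilon t}$. Define $Q_\varepsilon$ in the same way.

Each of the following modifications reverses the final sign of $U$, and hence adds a letter $E$ by part 2.

*Type 0.* Replace $P$ by $P+\rho(P_\varepsilon-P)$, where $(1-\rho)p=-q/2$. Then $U\sim q\omega/2$ and $V\sim-3q\omega/2$. The levels are unchanged, the stage is ready for $E$, and $N$ rises by one.

*Type 1.* Make the same replacement with $(1-\rho)p=q$. Then $U\sim2q\omega$, and the leading term of $V$ cancels. The next coefficient of $V$ is $\sigma(p-q)/\varepsilon+O(1)$ if $\alpha\ne0$, while $V\sim(p-q)e^{-\varepsilon t}$ if $\alpha=0$. The levels become $(\alpha,\alpha-1)$, and $N$ rises by one.

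*Type 2.* Replace $(P,Q)$ by $(P_\varepsilon,Q_{\varepsilon'})$, where $\varepsilon'=\varepsilon|q|/(2|p|)<\varepsilon$. For $\alpha\ne0$, the leading coefficients of $U$ and $V$ are $-\sigma p/\varepsilon+O(1)$ and $3\sigma p/\varepsilon+O(1)$. For $\alpha=0$, the new $P$ and $Q$ eventually have opposite signs and satisfy $|P|<|Q|$. In that case, after adding the sample, replace $\tau=\infty$ by a large finite $\tau$, so that $0<|U(\tau)|<|V(\tau)|$ on the whole box. In both cases, the levels become $(\alpha-1,\alpha-1)$, the stage is ready for $E$, and $N$ rises by two.

We use type 1 for pieces of excess zero, and type 0 or 2 for the others.

**4) The remaining letters of a piece.** Each remaining $E$ will raise the level of $U$ by one, and each remaining $O$ that of $V$, without changing $N$. By the choice of types, the two levels have a common value $g$ at the end of the piece.

If $\tau=\infty$, add $\pm\varepsilon t^{\alpha+1}$ to $U$ and leave $V$ unchanged. With the sign chosen to reverse the final sign of $U$, part 2 adds a letter $E$.

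If $\tau<\infty$, let $\nu_0$ be the order of vanishing in the latest ready stage. Both $P$ and $Q$ had a zero of exact order $\nu_0$ at $\tau$ in that stage, so each list contains at least $\nu_0+1$ exponents. For $k\le\nu_0$, solving a Vandermonde system gives, from either list, a function

$$(\tau-t)^k+O\big((\tau-t)^{\nu_0+1}\big).$$

We can therefore add $(\tau-t)^k$ to $U$ or to $V$, at the cost of errors $O((\tau-t)^{\nu_0+1})$ in both. The current orders $\nu,\nu'$ of $U,V$ at $\tau$ are at most $\nu_0+1$.

If $\tau<\infty$ and $g<0$, add $\pm\varepsilon(\tau-t)^{\nu-1}$ to $U$ in this way and apply part 2. The level of $V$ is unchanged for small $\varepsilon$.

In both cases treated so far, the last leading coefficient introduced can be made arbitrarily small. The piece thus ends in a stage ready for its last letter.

**5) The case $\tau<\infty$ and $g\ge0$.** Here we add all letters after the first one at once. They comprise $\nu+g+1$ letters $E$ and $\nu'+g+1$ letters $O$. By symmetry, let the piece end with $E$. Then $\nu\ge\nu'$, by Lemma 1(b) and part 3.

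Assign increasing real nodes $z_l$ to these letters, and write $U\sim u_0(\tau-t)^\nu$. By the bound on zeros in Section II, exactly one function

$$\hat U(z)=u_0(-z)^\nu+\sum_{k<\nu}b_k(-z)^k+e^z\sum_{k\le g}c_kz^k \tag{6}$$

vanishes at the $E$-nodes, and it has $c_g\ne0$. Define $\hat V$, with top coefficient $c_g'\ne0$, in the same way from the $O$-nodes.

As the last node tends to infinity, $c_g\to0$. To see this, write $\hat U=F+c_gJ$. Here $F$ has the form (6) without the term $z^ge^z$, the function $J$ is $z^ge^z$ plus the other free terms, and both vanish at the other $E$-nodes. Then $c_g$ is the value of $-F/J$ at the last node, and $F/J\to0$. We may thus fix the nodes so that $|c_g|<|c_g'|$ on $\Theta$.

For large $X$, put $z=X(t-\tau)$ and take the new instants $\tau+z_l/X$. With $b_k,c_k$ again regarded as unknowns, add to $U$

$$\sum_{k<\nu}b_kX^{k-\nu}(\tau-t)^k+X^{-\nu}e^z\sum_{k\le g}c_kz^k,$$

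using part 4 for the first sum. Treat $V$ likewise. The errors from part 4 are $O(X^{-\nu_0-2})$ at the new instants. Hence the linear equations $X^\nu U=0$ and $X^{\nu'}V=0$ at the respective new instants converge, uniformly in $\theta$, to the nonsingular systems defining $\hat U$ and $\hat V$. Their solutions converge as well, and the added terms tend to zero at all earlier instants.

Fix a large $X$. Replace the zero right-hand sides by new parameters in a sufficiently small interval $[-\eta,\eta]$, which gives (S2). Multiply $P$ and $Q$ by $e^{-Xt}$ and set $\tau=\infty$. The listed exponents become negative, and $U,V$ acquire polynomial parts of degree $g$. Their leading coefficients have ratio of modulus $X^{\nu'-\nu}|c_g/c_g'|<1$. The stage is therefore ready for $E$, and $N$ is unchanged.

**6) The order.** The cut has $I$ pieces of excess $\pm1$ and $K-I$ pieces of excess zero. The latter have length at least two, so $2K\le m+I\le2n-2$. Consequently,

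$$\delta=\max(0,K+I-n)\le I.$$

Use type 0 for $\delta$ of the pieces of excess $\pm1$ and type 2 for the others. After the last piece,

$$N=K+I-\delta\le n,\qquad 2g=(m-K)-(K-I)-2(I-\delta).$$

If $g<0$, there is no polynomial part. If $g\ge0$, remove the polynomial part by $g+1$ further steps of type 2, which only append extra samples. By (3), the number of exponents is then

$$N+2g+2=m+2-K+\delta=\max(m+2-K,\;m+2+I-n)\le n.$$

**7) Integer instants.** The inequalities in (S2) are strict. For a large integer $L$, they remain valid when each $t_k$ is replaced by a nearby point $s_k/L$, where $s_k$ is an integer of the required parity.

The Poincaré–Miranda theorem [12] states that a continuous map from a box in $\mathbb R^i$ to $\mathbb R^i$ has a zero if each component has opposite signs on the corresponding pair of faces. It provides a parameter $\theta$ for which $P(t/L)+(-1)^tQ(t/L)$ vanishes at every $s_k$.

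This sequence is a nontrivial combination of at most $n$ modes $(\pm e^{\mu/L})^t$ with distinct moduli. Shift the instants by an even integer into $\mathbb N_0$, discard any appended samples, and add unused modes with new moduli to reach order $n$. The coefficients form a vector $\xi\ne0$ with $CA^t\xi=0$ at all $m$ instants. ∎

### B. Numerical example

For distinct $\lambda_1,\dots,\lambda_n$, the output

$$f(t)=\sum_j\frac{\lambda_j^t}{\prod_{k\ne j}(\lambda_j-\lambda_k)}$$

vanishes for $0\le t\le n-2$. For larger $t$, it equals the complete symmetric polynomial of degree $t-n+1$ in the eigenvalues. If $\sum_j\lambda_j=\sum_j\lambda_j^3=0$, Newton's identities show that it also vanishes at $t=n$ and $t=n+2$.

The eigenvalues $1,5,-7,-8,9$ satisfy both equations. This system of order five is not sample-based observable at the instants $0,1,2,3,5,7$. Their pattern has the 5-critical cut $EOEO\,|\,O\,|\,O$, as Theorem 1 requires.

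Adding the eigenvalues $\pm2$ gives $n=7$ and $N_p=2$, with zeros at $0,1,2,3,4,5,7,9$. These are $8=(T+N_p)/2$ samples in a window of length $T=2n=14$, which proves the last statement of Remark 3.
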